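# ISOTONIC REGRESSION OF CELL AVERAGES AT AN OBLIQUE JUMP: A UNIFORM LIMIT LAW IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

We identify the limit distribution of the isotonic least squares estimator at a jump of the regression function, on a grid in any dimension $d$. The errors may be any stationary ergodic field with mean zero. The jump must be oblique, meaning that its normal has no zero coordinate. If the responses are noisy cell averages over a randomly shifted grid, the limit is the uniform distribution between the two one-sided limits, whatever the size, tails and dependence of the errors. If the function is instead sampled at the grid points, the fits on the two sides of the jump bracket this law in the stochastic order. For $d\ge2$ and an oblique edge without flat parts, cell averages need no random shift: the empirical distribution of the normalized fit along the edge converges in probability to the uniform law. This gives a confidence band that asymptotically covers a prescribed fraction of the edge and requires no estimate of the error distribution.

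*Keywords:* Limit distributions; Multivariate isotonic regression; Discontinuity; Stationary random fields; Edge estimation

*AMS Subject Classification:* Primary: 62G08, 62E20; Secondary: 60G60, 62G15

## 1 INTRODUCTION

Our subject is the distribution of the isotonic least squares estimator at a discontinuity, in any number of dimensions. Order $\mathbb R^d$ coordinatewise, write $\mathbf 1=(1,\dots,1)$, and let $m:\mathbb R^d\to\mathbb R$ be bounded and increasing. We observe

$$y_z=m_N(z)+\epsilon_z,\qquad z\in\Lambda_N=\{1,\dots,N\}^d. \tag{1}$$

Under *point sampling*, $m_N(z)=m(z/N)$. Under *cell sampling* with offset $\xi\in[0,1]^d$, which is the natural model for images and aggregated data,

$$m_N(z)=\int_{[0,1)^d}m\Big(\frac{z-\xi+v}{N}\Big)\,dv. \tag{2}$$

The estimator is

$$(\hat m_z)=\operatorname{argmin}\Big\{\sum_{z\in\Lambda_N}(y_z-v_z)^2:\ v\text{ increasing on }\Lambda_N\Big\}.$$

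Under cell sampling, $\hat m(t)=\hat m_{\lfloor Nt+\xi\rfloor}$ denotes the fit in the cell containing $t$. Fits with indices outside $\Lambda_N$ may be defined arbitrarily.

For $d=1$, limit laws at continuity points go back to Brunk [6] and Wright [17]. Anevski and Hössjer [3] showed that at a jump the estimator is inconsistent and is determined by a bounded number of observations. No central limit theorem then applies. Their limit is expressed through the location of the minimum of a two-sided random walk with the errors as steps, so it is implicit and involves the whole error distribution.

Much less is known for $d\ge2$. Chatterjee, Guntuboyina and Sen [7] and Han, Wang, Chatterjee and Samworth [9] proved global risk bounds. Anevski and Pastukhov [4] obtained limit laws when the ordered set stays fixed. Han and Zhang [10] developed a pointwise theory at smooth points for a different, block estimator. They pointed to the size of the class of upper sets as an obstacle to any such theory for least squares.

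We show that, at the jump itself, the least squares estimator has an explicit limit law which depends neither on the errors nor on the dimension. Let $t_0$ be an oblique jump with one-sided limits $m_-<m_+$. For cell sampling with a uniformly distributed offset, and for all centred stationary ergodic errors,

$$\frac{\hat m(t_0)-m_-}{m_+-m_-}\ \xrightarrow{\mathcal L}\ \mathrm{Unif}(0,1). \tag{3}$$

When $d\ge2$ the law can also be seen in a single sample on a deterministic grid, as the limiting histogram of the normalized fit along a curved oblique edge. It therefore serves as a pivot for locating the edge. Confidence sets for jump curves were constructed by Bengs, Eulert and Holzmann [5], using kernel methods for $d=2$ and independent errors. They do not need monotonicity, and they also treat simultaneous coverage, which we do not.

The law (3) has one-dimensional precursors. For white noise on the line it can be read off from Theorem 1.1(c) of Abramson and Evans [1] on Lipschitz minorants. Soloff, Xiang and Fithian [16] proved an exact identity for the level crossings of the Grenander estimator with independent data, by integrating the derivative of an optimal value. That device, also used by Pimentel [14], underlies our Lemma 2. There is also an analogy with the uniformly distributed speed of a second class particle found by Ferrari and Kipnis [8]. The main work here is to pass from an identity that averages over all positions of the jump to the law at one point of one surface, with no assumption on the errors beyond ergodicity and a first moment.

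Section 2 states the limit theorems and the confidence band. Section 3 derives them from an exact identity on arbitrary partial orders (Theorem 3) and a finite sample bound for straight edges (Theorem 4). The technical lemmas are proved in the Appendix.

## 2 MAIN RESULTS

We make one assumption on the regression function and one on the errors.

**A1** *The point $t_0\in(0,1)^d$ is an oblique jump of $m$: there are numbers $m_-<m_+$ and a unit vector $\nu$ with strictly positive coordinates such that*

$$\lim_{s\downarrow0}m(t_0+sx)=m_\pm\qquad\text{whenever }\pm\nu\cdot x>0.$$

We put $\Delta=m_+-m_-$. By monotonicity, the convergence in **A1** is uniform on compact subsets of the two open half-spaces. For $d=1$, every interior discontinuity satisfies **A1**. In general, an increasing function has locally bounded variation, so such limits exist, with $\nu\ge0$, at all discontinuities outside a set of $(d-1)$-dimensional measure zero [2, Theorem 3.78]. The real restriction is thus that no $\nu_j$ vanishes.

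**A2** *The field $\{\epsilon_z\}_{z\in\mathbb Z^d}$ is stationary and ergodic, $E|\epsilon_0|<\infty$ and $E\epsilon_0=0$.*

Infinite variance and long range dependence are both allowed.

**THEOREM 1** *Assume **A1** and **A2**, with $d\ge1$.*

(i) *Under cell sampling, with $\xi$ uniform on $[0,1]^d$ and independent of the errors, (3) holds as $N\to\infty$.*

(ii) *Under point sampling, let $z_N-Nt_0$ be bounded and let $0<u<1$. Then*

$$\limsup_{N\to\infty}P(\hat m_{z_N}>m_-+u\Delta)\le1-u\qquad\text{if }\ \limsup_N\ \nu\cdot(z_N-Nt_0)<0,$$

$$\limsup_{N\to\infty}P(\hat m_{z_N}<m_-+u\Delta)\le u\qquad\text{if }\ \liminf_N\ \nu\cdot(z_N-Nt_0)>0.$$

*For $d=1$ it suffices that $z_N<Nt_0$ and $z_N>Nt_0$, respectively.*

In particular, the two laws found in [3] for the design points next to the jump always lie on opposite sides of the uniform law.

We next consider a whole edge. At an oblique jump $t$, write $m_\pm(t)$, $\Delta(t)$ and $\nu(t)$ for the quantities in **A1**.

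**A3** *The probability measure $\mu$ on $(0,1)^d$ is concentrated on oblique jumps of $m$. For each $\lambda\in\mathbb R^d\setminus\{0\}$, its image under $t\mapsto\lambda\cdot t$ is absolutely continuous.*

The second condition holds for normalized surface measure on a $C^1$ hypersurface without flat parts, by which we mean that each direction is normal only on a null set. Indeed, $t\mapsto\lambda\cdot t$ is a submersion wherever $\lambda$ is not normal. Strictly convex and strictly concave $C^1$ edges are examples.

**THEOREM 2** *Let $d\ge2$ and assume **A2** and **A3**.*

(i) *Under cell sampling with arbitrary deterministic offsets $\xi=\xi_N$,*

$$\sup_{0\le u\le1}\Big|\,\mu\Big\{t:\ \frac{\hat m(t)-m_-(t)}{\Delta(t)}\le u\Big\}-u\,\Big|\ \xrightarrow{P}\ 0.$$

(ii) *Under point sampling, for $0<u<1$,*

$$\mu\{t:\ \hat m_{\lfloor Nt\rfloor}>m_-(t)+u\Delta(t)\}\le1-u+o_P(1),$$

$$\mu\{t:\ \hat m_{\lfloor Nt\rfloor+\mathbf 1}<m_-(t)+u\Delta(t)\}\le u+o_P(1).$$

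The levels $m_\pm$ can be estimated from the same fit. Choose any $\beta_N\to0$ with $N\beta_N\to\infty$, and put $\hat m_\pm(t)=\hat m(t\pm\beta_N\mathbf 1)$. For $\Delta_0>0$ and $0<\alpha<1$ define

$$\mathcal C_N=\Big\{t:\ \hat m_+(t)-\hat m_-(t)\ge\Delta_0,\quad \frac\alpha2\le\frac{\hat m(t)-\hat m_-(t)}{\hat m_+(t)-\hat m_-(t)}\le1-\frac\alpha2\Big\}.$$

**COROLLARY 1** *In the setting of Theorem 1(i), if $\Delta>\Delta_0$, then $P(t_0\in\mathcal C_N)\to1-\alpha$. In the setting of Theorem 2(i), if $\Delta(t)>\Delta_0$ for $\mu$-almost all $t$, then $\mu(\mathcal C_N)\xrightarrow{P}1-\alpha$. In both settings, for each oblique jump $t_0$ there is $s_0>0$ such that, with $\sup\emptyset=0$,*

$$\sup\{|s|:\ |s|\le s_0,\ t_0+s\mathbf 1\in\mathcal C_N\}=O_P(1/N).$$

Thus the local width of the band is a stochastically bounded number of cells.

It helps to compare with the case $\epsilon\equiv0$. Theorem 1(i) then reduces to an elementary fact: a hyperplane through a uniformly chosen point of a cell cuts off a uniformly distributed fraction of it. The theorem says that stationary noise of any size leaves this law unchanged, although the fit may then pool a great many cells. Note 1 below shows that the law also arises for small jumps with no cell averaging at all.

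The example $\epsilon\equiv0$, $m=1\{t_1+t_2>1\}$, $\xi=0$ shows that flat parts must be excluded in Theorem 2(i), since the fit equals $1/2$ almost everywhere on that edge. We make no claim when the error distribution changes across the edge.

For completeness we record the counterpart for densities on the line. Take independent observations from an increasing density with $0<f(t_0-)<f(t_0+)$, and let $\hat f$ be the Grenander estimator. Here it is the reciprocal that becomes uniform:

$$1/\hat f(t_0)\ \xrightarrow{\mathcal L}\ \mathrm{Unif}\big(1/f(t_0+),\,1/f(t_0-)\big). \tag{4}$$

This is a local relative of the identity in [16]. It follows from [3, Theorem 2] by a short calculation, given in the Appendix.

## 3 DERIVATION OF THE UNIFORM LAW

For a finite partially ordered set $\Lambda$, let $\theta^\Lambda(y)$ be the isotonic regression of $(y_z)_{z\in\Lambda}$. We omit $\Lambda$ when it is clear. A set $U\subset\Lambda$ is an *upper set* if $z\in U$ and $z\le x$ imply $x\in U$. *Lower sets* are complements of upper sets. Put

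$$\Phi_a(y)=\max_{U\text{ upper}}\ \sum_{z\in U}(y_z-a),\qquad U_a=\{z:\theta_z(y)>a\}.$$

The following facts are standard; proofs are given in the Appendix.

**LEMMA 1**

(a) *The map $\theta$ is increasing and $\theta(y+c)=\theta(y)+c$ for constants $c$. Hence $\theta$ is a contraction in the supremum norm.*

(b) *$U_a$ is the smallest upper set attaining $\Phi_a(y)$, and $\Phi_a(y)=\sum_z(\theta_z(y)-a)_+$.*

(c) *For every lower set $L$, $\sum_{z\in U_a\cap L}(y_z-a)\ge0$.*

(d) *On a lower set $L$ we have $\theta^\Lambda\le\theta^L$. On an upper set $H$ we have $\theta^\Lambda\ge\theta^H$, and if $H\supset U_a$ then $\{\theta^H>a\}=U_a$.*

The next lemma says that a certain integral of the fit along a path of data vectors depends only on the end points.

**LEMMA 2** *If $s\mapsto y(s)\in\mathbb R^\Lambda$ is Lipschitz, then for every $a$*

$$\Phi_a(y(s_1))-\Phi_a(y(s_0))=\sum_{z\in\Lambda}\int_{s_0}^{s_1}1\{\theta_z(y(s))>a\}\,y_z'(s)\,ds.$$

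*Proof* The function $\Phi_a(y(\cdot))$ is Lipschitz. Let $s$ be an interior point at which it and $y$ are differentiable, and let $U=\{\theta(y(s))>a\}$. By Lemma 1(b),

$$r\mapsto\Phi_a(y(r))-\sum_{z\in U}(y_z(r)-a)$$

is nonnegative and vanishes at $r=s$. Its derivative at $s$ is therefore zero. Now integrate over $s$. □

By a *profile* we mean a Lipschitz distribution function $G$ of a law supported in some interval $[-h,h]$. Our first general result is exact and makes no assumption on the errors or on the order.

**THEOREM 3** *Let $\Lambda$ be a finite partially ordered set, let $e,g\in\mathbb R^\Lambda$ and $\Delta>0$, and let $G$ be a profile. Let $Z$ be uniform on $\Lambda$, $T\sim G$ and $V\sim\mathrm{Unif}(0,1)$, all independent. Put*

$$y_x=e_x+\Delta\,G(g_x-g_Z+T),\qquad x\in\Lambda.$$

*Then*

$$\theta_Z(y)\ \overset{\mathcal L}{=}\ \theta_Z(e)+\Delta V.$$

*Proof* The path $y_x(s)=e_x+\Delta G(g_x+s)$ leads from $e$ to $e+\Delta$. By Lemmas 1 and 2,

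$$\sum_z\big[(\theta_z(e)+\Delta-a)_+-(\theta_z(e)-a)_+\big]=\Delta\sum_z\int_{\mathbb R}1\{\theta_z(y(s))>a\}\,G'(g_z+s)\,ds.$$

The left side equals $\Delta|\Lambda|\,P(\theta_Z(e)+\Delta V>a)$. Substituting $T=g_z+s$ shows that the right side equals $\Delta|\Lambda|\,P(\theta_Z(y)>a)$. □

In words, the fit at a randomly placed jump is distributed as a uniform variable plus the fit to pure noise at a random site.

We now have to remove the averaging over $Z$. For stationary errors, it turns out that the law of the fit at a straight edge through $x$ is stochastically increasing in $x$. It is then enough to run the path of Theorem 3 through one corner of the grid.

Call $W\subset\mathbb Z^d$ *order-convex* if $x\le w\le x'$ and $x,x'\in W$ imply $w\in W$. Put

$$S(R)=\max\Big\{\Big|\sum_{z\in W}\epsilon_z\Big|:\ W\subset\{-R,\dots,R\}^d\text{ order-convex}\Big\}.$$

**THEOREM 4** *Let $\{\epsilon_x\}$ be stationary and integrable, let $\nu\in(0,\infty)^d$ and $\Delta>0$, and let $T$ be independent of the errors with a profile $G$ as its distribution function. Let $B=\{0,\dots,K\}^d$, $K\ge1$, and let $z\in B$ satisfy $\kappa K\le z_j\le(1-\kappa)K$ for all $j$, where $\kappa>0$. Put*

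$$y^z_w=\epsilon_w+\Delta\,G(\nu\cdot(w-z)+T).$$

*Then*

$$\sup_{0\le u\le1}\big|P(\theta^B_z(y^z)\le u\Delta)-u\big|\le C\Big(\frac1K+\frac{E\,S(K)}{\Delta K^d}\Big),$$

*where $C$ depends only on $\nu$, $\kappa$ and an upper bound for $h$.*

*Proof* Put $a=u\Delta$ and $p(x)=P(\theta_x^B(y^x)>a)$ for $x\in B$.

Let $x\ge z$ and $v=x-z$. The set $B'=\{w\in B:w\ge v\}$ is an upper set of $B$ containing $x$, and $B'-v$ is a lower set of $B$ containing $z$. Lemma 1(d) and stationarity give

$$p(x)\ \ge\ P(\theta_x^{B'}(y^x)>a)\ =\ P(\theta_z^{B'-v}(y^z)>a)\ \ge\ p(z). \tag{5}$$

Consider the corners $D(r)=\{x\in B:\nu\cdot(K\mathbf 1-x)\le r\}$, and fix $r=\kappa K\min_j\nu_j$. Every $x\in D(r)$ satisfies $x\ge z$. Apply Lemma 2 on $B$ to the path

$$y_w(s)=\epsilon_w+\Delta G(\nu\cdot w+s).$$

Start at an $s_0$ so negative that $y(s_0)=\epsilon$, and stop at $s_1=r+h-K\nu\cdot\mathbf 1$. All terms in the sum are nonnegative. If $x\in D(r)$, then $\nu\cdot x+s_1\ge h$, so the term with index $x$ has expectation $\Delta p(x)$.

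The signal at time $s_1$ is at most $\Delta$ and vanishes outside $D(r+2h)$. As $0\le a\le\Delta$,

$$\Phi_a(y(s_1))\le(\Delta-a)|D(r+2h)|+S(K),\qquad \Phi_a(\epsilon)\ge0.$$

Together with (5), this yields

$$\Delta|D(r)|\,p(z)\le(1-u)\Delta|D(r+2h)|+E\,S(K).$$

Let $c_\nu=1/(d!\prod_j\nu_j)$. Comparing lattice points with unit cubes gives $|D(r)|\ge c_\nu r^d$ and $|D(r+2h)|\le c_\nu(r+2h+\nu\cdot\mathbf 1)^d$. Hence

$$P(\theta_z^B(y^z)>u\Delta)\le(1-u)\Big(1+\frac{2h+\nu\cdot\mathbf 1}{r}\Big)^d+\frac{E\,S(K)}{c_\nu\Delta r^d},$$

which is one half of the claim.

For the other half, reflect the cube and replace $y$ by $\Delta-y$. The result is a model of the same form, with profile $1-G(-\,\cdot)$ and with $-T$ in place of $T$. So $P(\theta_z^B(y^z)<u\Delta)$ exceeds $u$ by at most the stated error. Taking limits from the right in $u$ gives the same bound for $P(\theta_z^B(y^z)\le u\Delta)$ when $u<1$. The case $u=1$ is trivial. □

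*Note 1* Suppose that the $\nu_j$ are rationally independent, and that the errors are i.i.d. with a density, mean zero and variance $\sigma^2$. If $2h<|\nu\cdot(w-z)|$ for all $w\in B\setminus\{z\}$, then $y^z$ differs from the point-sampled data

$$\tilde y_w=\epsilon_w+\Delta1\{\nu\cdot(w-z)>0\}$$

only by the term $\Delta G(T)$ at $w=z$. The total variation distance between the two samples therefore tends to zero with $\Delta$. Doob's inequality, applied to each line parallel to one axis, gives $E\,S(K)\le4\sigma(2K+1)^{d-1/2}$. Hence $\theta_z^B(\tilde y)/\Delta$ converges in law to $\mathrm{Unif}(0,1)$ whenever $\Delta\to0$ and $\Delta\sqrt K\to\infty$.

Three more lemmas connect Theorem 4 with the model (1). They are proved in the Appendix. The first controls the error term.

**LEMMA 3** *Under **A2**, $S(R)/R^d\to0$ almost surely and in mean.*

The second is a truncation result. It lets us replace the whole grid by a fixed box, in which the edge is asymptotically straight. Fix an integer $b$ with

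$$(b+1)\min_j\nu_j>3\,\nu\cdot\mathbf 1, \tag{6}$$

and put $B_R=\{-bR,\dots,R\}^d$.

**LEMMA 4** *Assume **A1** and **A2**, with either sampling scheme, and let $|z_N-Nt_0|_\infty\le c$. For every $a>m_-$,*

$$\lim_{R\to\infty}\limsup_{N\to\infty}P\big(\hat m_{z_N}>a\ge\theta^{z_N+B_R}_{z_N}(y)\big)=0, \tag{7}$$

$$\lim_{R\to\infty}\limsup_{N\to\infty}P\big(\hat m_{z_N-bR\mathbf 1}>a\big)=0. \tag{8}$$

*For every $a>m_+$ there is $s>0$ such that*

$$\lim_{N\to\infty}P\big(\hat m_{z_N+\lfloor sN\rfloor\mathbf 1}>a\big)=0. \tag{9}$$

*For fixed $c$, these limits are uniform in $z_N$ and in the offset.*

Reversing the order of $\mathbb Z^d$ and the sign of the data gives mirror images of (7)–(9), which we also use.

The third lemma is an ergodic theorem along the edge. Write

$$z_N(t)=\lfloor Nt+\xi_N\rfloor,\qquad \zeta_N(t)=Nt+\xi_N-z_N(t),$$

and let $\epsilon^{(z)}=(\epsilon_{z+w})_{w\in\mathbb Z^d}$.

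**LEMMA 5** *Assume **A2** and **A3**, with deterministic offsets. Let $\Gamma$ be a Borel set, $Q\subset[0,1)^d$ a box and $\psi$ a bounded measurable function. Then*

$$\int_\Gamma\psi\big(\epsilon^{(z_N(t))}\big)\,1_Q(\zeta_N(t))\,d\mu(t)\ \to\ \mu(\Gamma)\,|Q|\,E\psi(\epsilon)\qquad\text{in }L^2.$$

We can now prove the main results.

*Proof (Theorem 1)* (i) Put $z_N=\lfloor Nt_0+\xi\rfloor$ and $\zeta=Nt_0+\xi-z_N$. Then $\zeta$ is uniform on $[0,1)^d$. The field $\epsilon^{(z_N)}$ is independent of $\zeta$ and has the law of $\epsilon$.

Let $G_\nu$ be the distribution function of $-\nu\cdot v$ for $v$ uniform on $[0,1)^d$. It is a profile, and $T=-\nu\cdot\zeta$ has distribution function $G_\nu$. By **A1** and bounded convergence, $m(t_0+x/N)$ tends to $m_-+\Delta1\{\nu\cdot x>0\}$ locally in $L^1(dx)$. So (2) gives, for each fixed $w$ and uniformly in $\zeta$,

$$m_N(z_N+w)=m_-+\Delta\,G_\nu(\nu\cdot(w-\zeta))+o(1). \tag{10}$$

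Let $0<u'<u<1$. By (10) and Lemma 1(a),

$$\limsup_{N}P\big(\theta_{z_N}^{z_N+B_R}(y)>m_-+u\Delta\big)\le P\big(\theta_0^{B_R}(y^0)>u'\Delta\big), \tag{11}$$

where $y^0_w=\epsilon_w+\Delta G_\nu(\nu\cdot w+T)$. After a translation, Theorem 4 applies to the right side with $K=(b+1)R$ and $\kappa=1/(b+1)$. By Lemma 3, the right side tends to $1-u'$ as $R\to\infty$.

Use (7) conditionally on $\xi$, and let $u'\uparrow u$. We obtain

$$\limsup_NP(\hat m(t_0)>m_-+u\Delta)\le1-u.$$

The mirror argument gives $\limsup_NP(\hat m(t_0)<m_-+u\Delta)\le u$. As both bounds hold for all $u\in(0,1)$, (3) follows.

(ii) By symmetry it suffices to prove the first inequality. Choose $h>0$ with $\nu\cdot(z_N-Nt_0)\le-3h$ for large $N$. Let $G$ be the uniform distribution function on $[-h,h]$, and let $T\sim G$ be an auxiliary variable independent of the errors.

Fix $w$. If $\nu\cdot w\ge2h$, then $G(\nu\cdot w+T)=1$ and $m_N(z_N+w)\le m_++o(1)$. If $\nu\cdot w<2h$, then $z_N+w-Nt_0$ stays in a compact subset of $\{\nu\cdot x<0\}$, and $m_N(z_N+w)\to m_-$. In both cases

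$$m_N(z_N+w)\le m_-+\Delta G(\nu\cdot w+T)+o(1).$$

For $d=1$ and $z_N<Nt_0$ the same inequality holds with $h=1/2$, because $G(w+T)=1$ for $w\ge1$ and $m_N(z_N+w)\le m_-$ for $w\le0$.

By Lemma 1(a), this one-sided bound gives (11) with $G$ in place of $G_\nu$. The proof ends as in (i). □

*Proof (Theorem 2)* (i) Put $V_N(t)=(\hat m(t)-m_-(t))/\Delta(t)$ and fix $u\in(0,1)$. We show that

$$\mu\{V_N>u\}\le1-u+o_P(1). \tag{12}$$

The mirror argument gives $\mu\{V_N<u\}\le u+o_P(1)$. The two bounds imply convergence at each $u\in(0,1)$, and monotonicity in $u$ makes it uniform.

The functions $m_\pm(t)=\lim_km(t\pm\mathbf 1/k)$ are measurable. So is $\pi(t)=(\nu(t),\Delta(t))$, since $\Delta(t)\nu(t)$ is a constant multiple of $\lim_k\int_{|x|\le1}x\,m(t+x/k)\,dx$. Discarding a set of arbitrarily small measure and renormalizing $\mu$ preserves **A3**. We may therefore assume that $\pi(t)$ stays in a compact set $\Pi$ on which $\Delta\ge c_0$ and $\min_j\nu_j\ge c_0$, for some $c_0>0$. One integer $b$ then satisfies (6) for all $t$.

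For $\pi=(\nu,\Delta)\in\Pi$ and $\zeta\in[0,1]^d$ define

$$F_R(e,\zeta,\pi)=\theta_0^{B_R}\Big(\big(e_w+\Delta G_\nu(\nu\cdot(w-\zeta))\big)_w\Big)-u\Delta.$$

Fix $0<\gamma<c_0u/3$. Apply (7) and (10) at each $t$ and integrate with respect to $\mu$. By Fubini's theorem and Fatou's lemma for bounded functions,

$$\mu\{V_N>u\}\le\mu\big\{t:F_R(\epsilon^{(z_N(t))},\zeta_N(t),\pi(t))>-\gamma\big\}+r_{N,R}, \tag{13}$$

where $r_{N,R}\ge0$ and $\lim_R\limsup_NE\,r_{N,R}=0$.

Fix $R$. By Lemma 1(a), $F_R$ is uniformly continuous in $(\zeta,\pi)$, uniformly in $e$. Partition $[0,1)^d\times\Pi$ into finitely many products $Q\times\Pi'$, with $Q$ a box and $\Pi'$ Borel, on each of which $F_R$ varies by less than $\gamma$ for every $e$. Choose a point $(\zeta',\pi')$ in each product. For all $(\zeta,\pi)$ in that product,

$$1\{F_R(e,\zeta,\pi)>-\gamma\}\le1\{F_R(e,\zeta',\pi')>-2\gamma\}\le1\{F_R(e,\zeta,\pi)>-3\gamma\}.$$

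Apply Lemma 5 to the middle indicator, with $\Gamma=\{t:\pi(t)\in\Pi'\}$, and sum over the partition. The first term on the right of (13) is then at most

$$\int P\big(F_R(\epsilon,\zeta,\pi(t))>-3\gamma\big)\,d\mu(t)+o_P(1),$$

where $\zeta$ is uniform and independent of $\epsilon$. By Theorem 4 and Lemma 3, the integrand tends to $1-u+3\gamma/\Delta(t)$ as $R\to\infty$. Letting $R\to\infty$ and then $\gamma\to0$ proves (12).

(ii) The point-sampled signal is at most the cell-sampled signal with $\xi=0$, and at least the one with $\xi=\mathbf 1$. Use the same errors in all three models. By Lemma 1(a), the point-sampled fit at $\lfloor Nt\rfloor$ is at most $\hat m(t)$ computed with $\xi=0$. The point-sampled fit at $\lfloor Nt\rfloor+\mathbf 1$ is at least $\hat m(t)$ computed with $\xi=\mathbf 1$. Now apply (i). □

*Proof (Corollary 1)* By (8), (9), their mirror images and the monotonicity of $\hat m$, we have $\hat m_\pm(t)\xrightarrow{P}m_\pm(t)$ at every oblique jump. The first claim follows from Theorem 1 and Slutsky's theorem. By Fubini's theorem and bounded convergence, $\mu\{|\hat m_\pm-m_\pm|>\eta\}\xrightarrow{P}0$ for each $\eta>0$. The second claim therefore follows from Theorem 2.

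For the width, take $0<\eta<\alpha\Delta_0/4$. By (9) there is $s_0>0$ such that $\hat m(t_0+2s_0\mathbf 1)\le m_++\eta$ with probability tending to one. By the mirror image of (8), $\hat m(t_0+R\mathbf 1/N)\ge m_+-\eta$ with probability arbitrarily close to one, if first $R$ and then $N$ is large.

On these two events, once $\beta_N\le s_0$, every $t=t_0+s\mathbf 1$ with $R/N\le s\le s_0$ satisfies

$$\hat m_+(t)-\hat m(t)\le2\eta<\alpha\Delta_0/2.$$

Such a $t$ cannot belong to $\mathcal C_N$. Negative $s$ are treated symmetrically. □

## 4 APPENDIX

*Proof (Lemma 1)* We use two classical facts [15, Chapter 1]. First, with $U$ and $L$ ranging over the upper and lower sets that contain $z$,

$$\theta_z(y)=\max_U\min_L\frac{\sum_{x\in U\cap L}y_x}{|U\cap L|}=\min_L\max_U\frac{\sum_{x\in U\cap L}y_x}{|U\cap L|}.$$

This gives (a). It also gives the two inequalities in (d), since passing to a lower set restricts the minimum and passing to an upper set restricts the maximum.

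Second, $\sum_U(y_z-\theta_z)\le0$ for every upper set $U$, with equality for $U=U_a$. Hence

$$\sum_{z\in U}(y_z-a)\le\sum_{z\in U}(\theta_z-a)\le\sum_{z\in\Lambda}(\theta_z-a)_+.$$

Both are equalities for $U=U_a$, and the second is strict unless $U\supset U_a$. This proves (b).

Part (c) follows by comparing $U_a$ with the upper set $U_a\setminus L$. The last claim in (d) follows from (b), because upper sets of $H$ are upper sets of $\Lambda$. □

*Proof (Lemma 3)* Let $Q_R=\{-R,\dots,R\}^d$. Fix an integer $\ell\ge1$ and a number $M>0$, and put

$$\bar\epsilon_z=\ell^{-d}\sum_{v\in\{0,\dots,\ell-1\}^d}\epsilon_{z+v}.$$

An order-convex set $W\subset Q_R$ meets each line parallel to an axis in an interval. For each $v$ in the sum, the symmetric difference of $W$ and $W+v$ therefore has at most $2d\ell(2R+1)^{d-1}$ points. Comparing $\sum_W\epsilon_z$ with $\sum_W\bar\epsilon_z$ gives

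$$S(R)\le\sum_{z\in Q_R}|\bar\epsilon_z|+2d\ell M(2R+1)^{d-1}+\sum_{z\in Q_{R+\ell}}|\epsilon_z|1\{|\epsilon_z|>M\}.$$

By Wiener's ergodic theorem [12, Chapter 6], averages over cubes of an integrable function of an ergodic field converge to its expectation, almost surely and in mean. So the right side, divided by $|Q_R|$, converges in both senses to

$$E|\bar\epsilon_0|+E|\epsilon_0|1\{|\epsilon_0|>M\}.$$

The first term tends to zero as $\ell\to\infty$, by the same theorem. The second tends to zero as $M\to\infty$. □

*Proof (Lemma 4)* Use coordinates $w=z-z_N$, and let $U_a=\{w:\hat m_{z_N+w}>a\}$. Compute $S$ from the shifted errors, which does not change its law. Under either sampling scheme,

$$m_N(z_N+w)\le m\big(t_0+(w+(c+1)\mathbf 1)/N\big). \tag{14}$$

Let $q_j$ be the vector with $j$th coordinate $-b$ and all other coordinates $1$. By (6), $\nu\cdot(q_j+2\cdot\mathbf 1)<0$. Put $\eta=(a-m_-)/2$. By **A1** there is $\delta>0$ such that $t_0+[-2b\delta,2b\delta]^d\subset(0,1)^d$ and

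$$m\big(t_0+s(q_j+2\cdot\mathbf 1)\big)\le a-\eta,\qquad0<s\le\delta,\quad j=1,\dots,d. \tag{15}$$

For large $N$, all points used below belong to the grid.

Call an integer $r\in[c+1,\delta N]$ *good* if none of the points $rq_1,\dots,rq_d$ lies in $U_a$. If $w\le r\mathbf 1$ and $w_j<-br$, then $w\le rq_j$. Since $U_a$ is an upper set,

$$r\text{ good}\quad\Longrightarrow\quad U_a\cap\{w\le r\mathbf 1\}\subset B_r. \tag{16}$$

Suppose instead that $rq_j\in U_a$. The order-convex set

$$W=U_a\cap\{w\le r(q_j+\mathbf 1)\}$$

contains the cube with corners $rq_j$ and $r(q_j+\mathbf 1)$, and is contained in $\{w\le2r\mathbf 1\}$. By (14) and (15), the signal on $W$ is at most $a-\eta$. Lemma 1(c) gives

$$\sum_{w\in W}\epsilon_{z_N+w}\ge\eta|W|\ge\eta r^d. \tag{17}$$

Now suppose that $R\in[c+1,\delta N]$ is not good. Let $r$ be the largest number of the form $2^iR\le\delta N$ that is not good, and take the corresponding $W$. If $2r\le\delta N$, then $2r$ is good, so $W\subset B_{2r}$ by (16), and (17) gives $S(2br)\ge\eta r^d$. Otherwise $r>\delta N/2$, and (17) gives $S(N)\ge\eta(\delta N/2)^d$. Thus

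$$P(R\text{ is not good})\le P\Big(\sup_{r\ge R}\frac{S(2br)}{r^d}\ge\eta\Big)+P\big(S(N)\ge\eta(\delta N/2)^d\big).$$

This bound does not involve $z_N$ or the offset. By Lemma 3, it tends to zero as first $N$ and then $R$ tends to infinity.

Suppose that $R$ is good. Then $-bR\mathbf 1\notin U_a$, because $-bR\mathbf 1\le Rq_1$. This proves (8). Next, let $H$ be the set of grid points that lie in $B_R$ or fail to satisfy $w\le R\mathbf 1$. It is an upper set, it contains $U_a$ by (16), and $B_R$ is a lower set of $H$. By Lemma 1(d), $0\in U_a$ implies $\theta_0^{B_R}\ge\theta_0^H>a$. This proves (7).

For (9), put $\eta=(a-m_+)/2$. Choose $s>0$ with $t_0+3s\mathbf 1\in(0,1)^d$ and $m(t_0+3s\mathbf 1)\le a-\eta$, and let $r=\lfloor sN\rfloor$. If $r\mathbf 1\in U_a$ and $N$ is large, then (17) holds, for the same reasons, with $W=U_a\cap\{w\le2r\mathbf 1\}$. So $S(N)\ge\eta r^d$, an event whose probability tends to zero by Lemma 3. □

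*Proof (Lemma 5)* We adapt the spectral argument familiar from ergodic averages over spheres, cf. Jones [11]. The restriction of $\mu$ to $\Gamma$ has absolutely continuous projections. By the Riemann–Lebesgue lemma,

$$\int_\Gamma e^{i\lambda\cdot(Nt+\xi_N)}\,d\mu(t)\to0,\qquad\lambda\ne0. \tag{18}$$

Taking $\lambda\in2\pi\mathbb Z^d$ and using Weyl's criterion, we obtain

$$\int_\Gamma g(\zeta_N(t))\,d\mu(t)\to\mu(\Gamma)\int_{[0,1)^d}g \tag{19}$$

for every Riemann integrable $g$. This proves the lemma for constant $\psi$, so we may assume that $E\psi(\epsilon)=0$.

Let $\rho$ be the spectral measure on $(-\pi,\pi]^d$ of the stationary field $\psi(\epsilon^{(z)})$. By ergodicity, $\rho(\{0\})=0$. The second moment of the integral in the lemma is $\int|J_N(\lambda)|^2\,d\rho(\lambda)$, where

$$J_N(\lambda)=\int_\Gamma e^{i\lambda\cdot(Nt+\xi_N)}g_\lambda(\zeta_N(t))\,d\mu(t),\qquad g_\lambda(\zeta)=e^{-i\lambda\cdot\zeta}1_Q(\zeta).$$

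Fix $\lambda\ne0$. If $g_\lambda$ is replaced by a trigonometric polynomial $g$ of period one, the integral tends to zero by (18), since $\lambda+2\pi k\ne0$ for all $k\in\mathbb Z^d$. By (19), the replacement changes the integral by at most $\int|g_\lambda-g|+o(1)$, and $\int|g_\lambda-g|$ can be made arbitrarily small. Hence $J_N(\lambda)\to0$, and bounded convergence completes the proof. □

*Proof of (4)* Write $f_\pm=f(t_0\pm)$ and let $f_-<a<f_+$. Let $\mathcal N_\pm$ be independent Poisson processes with rates $f_\pm$, and put

$$M_+=\sup_{s\ge0}(as-\mathcal N_+(s)),\qquad M_-=\sup_{s\ge0}(\mathcal N_-(s)-as).$$

Theorem 2 of [3], evaluated at the jump, states that $P(\hat f(t_0)<a)\to P(M_+>M_-)$ wherever this limit is continuous in $a$.

We use two classical formulas for Lévy processes with one-sided jumps [13]. The variable $M_+$ is exponential with rate $\gamma$, the positive root of $f_+(1-e^{-\gamma})=a\gamma$. The Pollaczek–Khinchine formula for $M_-$ then gives

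$$P(M_+>M_-)=Ee^{-\gamma M_-}=\frac{(a-f_-)\gamma}{a\gamma-f_-(1-e^{-\gamma})}=\frac{1/f_--1/a}{1/f_--1/f_+}.$$

The right side is continuous in $a$, and it is the probability that a uniform variable on $(1/f_+,1/f_-)$ exceeds $1/a$. □
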